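# The Excess Volume of the Asymmetric Subtour Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the asymmetric travelling salesman polytope on $n$ cities, and let $Q_n$ be its subtour relaxation. We ask which inequalities cut off the volume of $Q_n\setminus P_n$. We prove that, as $n\to\infty$,
$$\mathrm{vol}(Q_n\setminus P_n)/\mathrm{vol}(P_n)\sim C_0\,n^4\mathrm e^{-\beta n},$$
with explicit constants $C_0$ and $\beta=3.2309\ldots$, and that the lifted 3-cycle inequalities cut off all but an exponentially small fraction of this set. Moreover, for large $n$, a relaxation with $O(n^3)$ inequalities is exponentially closer to $P_n$ than $Q_n$ is, in the volume-based distance of Lee and Morris.

## 1. Introduction

The usual model of the asymmetric travelling salesman problem on $N=\{1,\dots,n\}$ has a variable $x_{ij}$ for each arc $ij$ ($i\ne j$), and the constraints

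$$\sum_j x_{ij}=\sum_j x_{ji}=1\quad\forall\, i\in N,\tag{1}$$
$$x_{ij}\ge0\quad\forall\, i\ne j,\tag{2}$$
$$\sum_{i,j\in H}x_{ij}\le |H|-1\quad\forall\, H\subset N,\ 2\le|H|\le n-1.\tag{3}$$

The integer solutions are the tours, and $P_n$ is their convex hull. The *diagonal-free assignment polytope* $A_n$ is given by (1–2), and the *subtour polytope* $Q_n$ by (1–3). All three have dimension $d:=n^2-3n+1$, and vol denotes $d$-dimensional volume. Among the many further inequalities known for $P_n$ (see Grötschel and Padberg (1985)) are the *lifted 3-cycle inequalities*

$$2x_{uv}+x_{vu}+x_{uw}+x_{wv}\le2\quad\forall\text{ distinct }u,v,w\in N.\tag{4}$$

Let $R_n$ be the relaxation given by (1), (2), (4) and the *2-cycle inequalities*, that is, (3) with $|H|=2$.

Lee and Morris (1994) compared nested polytopes $P\subset Q$ by the difference $\rho(Q,P)$ between the radii of balls having their volumes, and they proposed $(A_n,P_n)$ as a pair to study. We ask a finer question. Suppose that a point is drawn uniformly from $Q_n\setminus P_n$. Which inequality does it violate?

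For large $n$, the answer is almost always (4). Let $s=0.240139\ldots$ be the root of $2s^3+3s^2-5s+1$ in $(0,1/2)$, and put
$$\beta:=-2\log\big(s(1-s)(1-2s)\big)-1-2s=3.2309\ldots.$$
Relative to $\mathrm{vol}(P_n)$, we find the following excess volumes, where $C_0\approx3.3\cdot10^4$ is given in (11).

| relaxation | volume outside $P_n$ | $\rho$ |
|---|---|---|
| $A_n$ | $\sim\frac{512\sqrt{2\pi}}{3\mathrm e^2}\,n^{5/2}(\mathrm e/16)^n$ | $\Theta(n^{1/2}(\mathrm e/16)^n)$ |
| $Q_n$ | $\sim C_0\,n^4\mathrm e^{-\beta n}$ | $\Theta(n^2\mathrm e^{-\beta n})$ |
| $R_n$ | $O(\mathrm e^{-3.29n})$ | $O(\mathrm e^{-3.29n})$ |

The upper bounds must account for every facet of $P_n$, known or not.

Goemans (1995) ranked inequalities for the graphical travelling salesman problem by their worst-case effect on the objective value. Volumes of relaxations have been calculated for the boolean quadric polytope by Ko, Lee and Steingrímsson (1997), and for plant location by Lee (2026). Closest to our question is Hansen (2026), who proved that the cut polytope fills almost all of the elliptope. He showed that triangle inequalities cut off almost all of the volume cut off by hypermetric inequalities, and left open whether they cut off almost all of the excess. We settle the corresponding question for $Q_n$ and $P_n$.

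In Section 2, we find the distribution of a random point of $A_n$ on a fixed number of cities, including its tails. In Section 3, we show that membership in $P_n$ is almost always decided on a bounded number of cities. In Section 4, we bound the contribution of all inequalities on a bounded number of cities, without listing them. Section 5 combines these results.

We use the following notation. Each city $i$ has two *ports* $i^+$ and $i^-$, and the arc $e=ij$ *meets* $i^+$ and $j^-$. On $m$ cities, let $b_e\in\mathbf R^{2m}$ be the indicator vector of these two ports. A vector $y$ on the arcs has *loads* $t(y):=\sum_e y_eb_e$ and *mass* $|y|:=\sum_e y_e$. For $m\ge3$, the range of $t$ is the space $L$ of vectors whose $+$ and $-$ halves have equal sums.

A *path system* is a set of arcs forming vertex-disjoint directed paths; an isolated city counts as a path. We identify arc sets with their characteristic vectors. Let $\Pi_k$ be the convex hull of the path systems on $k$ cities, and let $x[H]$ be the restriction of $x$ to the arcs within $H$. For $|H|=k<n$, the map $x\mapsto x[H]$ projects $P_n$ onto $\Pi_k$.

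Throughout, $X$ is uniformly distributed on $A_n$, $\varepsilon:=10^{-3}$, and $n$ is sufficiently large in terms of all fixed parameters.

## 2. A Random Point on a Few Cities

Chatterjee, Diaconis and Sly (2010) showed that small submatrices of a random doubly stochastic matrix resemble independent exponential variables. Like them, we condition on a few cities and compare volumes of transportation polytopes. We need a comparison that remains accurate for exponentially rare events.

Call a digraph on $m$ cities *dense* if every port meets at least $(1-\varepsilon)m$ of its arcs.

**Lemma 2.1.** *If $\Gamma$ is dense, there is a linear map $\Delta$ from $L$ to vectors supported on $\Gamma$, with $t(\Delta r)=r$ and $\|\Delta r\|_\infty\le4\|r\|_\infty/m$.*

*Proof:* Let $\bar r$ be the mean coordinate of $r$, and let $Br$ have value $(r_{i^+}+r_{j^-}-\bar r)/m$ on each $ij\in\Gamma$. Using all $m^2$ pairs $ij$ would give loads exactly $r$. Hence $\|tBr-r\|_\infty\le3\varepsilon\|r\|_\infty$, and we take $\Delta:=B(tB)^{-1}$. ∎

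For $r\in L$, let $\Omega(r):=\{w\ge0:t(w)=r\}$, and let $V(r)$ be its volume in dimension $D:=m^2-3m+1$. By the Brunn–Minkowski inequality, $V$ is log-concave. It is also invariant under permutations of the cities. Let $L_0$ consist of the vectors whose two halves both sum to zero. Averaging over permutations gives
$$V(\mathbf 1+\xi)\le V(\mathbf 1)\quad\forall\,\xi\in L_0.\tag{5}$$

Fix $k$, and put $H:=\{1,\dots,k\}$ and $m:=n-k$. A point $x\in A_n$ consists of three parts:

- the vector $y=x[H]$;
- for each port $p$ of $H$, the values on the $m$ arcs joining $p$ to the other cities, written as $(1-t_p(y))u_p$ with $u_p$ in the standard simplex;
- a vector $w$ on the other $m$ cities.

The first two parts prescribe the loads of $w$. Write these as $\mu(\mathbf 1+\xi)$, where $\mu:=1-(k-|y|)/m$ and $\xi=\xi(y,u)\in L_0$. With respect to Lebesgue measure in $y$ and independent uniform $u_p$, the density of $(y,u)$ is proportional to
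$$\mu^D\,V(\mathbf 1+\xi)\prod_p(1-t_p(y))^{m-1}.\tag{6}$$

Call $x\in A_n$ *$\delta$-spread* if every port meets at most $\varepsilon n/2$ arcs with $x_e<\delta/n$.

**Lemma 2.2.** *For every $C$, there is $\delta\in(0,1)$ such that $X$ is $\delta$-spread with probability at least $1-\mathrm e^{-Cn}$.*

*Proof:* Take $k=1$. Suppose that all entries of both vectors $u_p$ are at most $2/m$. Then $\|\xi\|_\infty\le1/(m-1)$. With $\Delta$ defined for the complete digraph, the map
$$w_e\mapsto\Big(1-\frac4m\Big)w_e+\frac4{m(m-1)}+(\Delta\xi)_e$$
sends $\Omega(\mathbf 1)$ into $\Omega(\mathbf 1+\xi)$. Thus $V(\mathbf 1+\xi)\ge\mathrm e^{-5m}V(\mathbf 1)$.

A sum of $m$ independent uniform $[0,1]$ variables has density at least $1/m$ at its mode $m/2$. So a uniform $u_p$ satisfies our supposition with probability at least $(2/m)^{m-1}(m-1)!/m\ge\mathrm e^{-m}$. By (5) and (6), the density of $u$ is therefore everywhere at most $\mathrm e^{7m}$.

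Any $j<m$ coordinates of a uniform $u_p$ have joint density at most $n^j$, so they are all below $\delta/n$ with probability at most $\delta^j$. Hence the probability of failure is at most $2n\,\mathrm e^{7n}2^n\delta^{\varepsilon n/2}$. ∎

Let $M(w):=\sum_ew_eb_eb_e^T$, regarded as an operator on $L$. For $\theta\in L$, the sum of $(\theta_{i^+}+\theta_{j^-})^2$ over all $m^2$ pairs is at least $m\|\theta\|^2$. The pairs outside a dense digraph contribute at most $2\varepsilon m\|\theta\|^2$. Thus, for $w\ge0$ and $m\ge n/2$,
$$w_e\ge\delta/n\text{ on a dense digraph}\quad\Longrightarrow\quad M(w)\succeq\delta/4.\tag{7}$$
Let $\Omega^\lambda(r)$ be the part of $\Omega(r)$ where $M(w)\succeq\lambda$, and let $V^\lambda(r)$ be its volume.

**Lemma 2.3.** *Fix $K$ and a sufficiently small $\lambda>0$. Uniformly for $\xi\in L_0$ with $\|\xi\|\le Km^{-1/2}$,*
$$V^\lambda(\mathbf 1+\xi)/V(\mathbf 1)=\exp(-m\|\xi\|^2/2)+o(1).$$

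*Proof:* By Lemma 2.2 and (7), we may assume that $V^{2\lambda}(\mathbf 1)\sim V(\mathbf 1)$. We move between the two polytopes by a continuous form of matrix scaling (see Sinkhorn (1964)):
$$\frac{dw_e}{d\tau}=w_e\,b_e^T\theta,\qquad\theta:=M(w)^{-1}\xi.$$
The loads move with constant velocity $M\theta=\xi$. While $M\succeq\lambda/4$, we have $\|\theta\|=O(m^{-1/2})$. So from any $w\ge0$ with $M\succeq\lambda/2$, the flow exists for $|\tau|\le1$ and multiplies each entry by $1+O(m^{-1/2})$. The time-one map $\Phi$ therefore satisfies
$$\Phi(\Omega^{2\lambda}(\mathbf 1))\subset\Omega^\lambda(\mathbf 1+\xi)\subset\Phi(\Omega^{\lambda/2}(\mathbf 1)).\tag{8}$$

Since $\Phi$ translates the loads, its Jacobian between these polytopes equals its full Jacobian, which is the exponential of the integrated divergence. Put $\kappa_e:=b_e^TM^{-1}b_e$. As $\partial\theta/\partial w_e=-M^{-1}b_eb_e^T\theta$, the divergence is
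$$(m-1)\mathbf 1^T\theta-\sum_ew_e\kappa_e\,b_e^T\theta.$$
On a trajectory starting in $\Omega^{\lambda/2}(\mathbf 1)$, we have
$$(\mathbf 1+\tau\xi)^T\theta=\sum_ew_eb_e^T\theta=\tfrac12\mathbf 1^T\xi=0.$$
So the divergence equals
$$-(m-1)\tau\,\xi^T\theta-\sum_ew_e(\kappa_e-2)\,b_e^T\theta.\tag{9}$$
By the Cauchy–Schwarz inequality, the square of the last sum is at most $\xi^T\theta\sum_ew_e(\kappa_e-2)^2$. Since $\xi^T\theta=O(1/m)$, $\kappa_e=O(1)$ and $|w|=m$, the expression (9) is bounded.

Now start at a uniform point $w\in A_m$, and let $W$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $w,w^T$. Initially $M=\mathrm{Id}+W$. A nonnegative variable $Z$ with log-concave density has $\mathbf EZ^2\le2(\mathbf EZ)^2$ (see Karlin, Proschan and Barlow (1961)). Each $w_e$ is such a variable, with mean $1/(m-1)$, so
$$\mathbf E\|W\|_F^2=2\,\mathbf E\|w\|^2=O(1).\tag{10}$$
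By symmetry, each block of $\mathbf EW^2$ is a combination of the identity and the all-ones matrix. Its eigenvalues on $L_0$ thus have multiplicity at least $m-1$, and so $\mathbf E\|W\xi\|^2=O(\|\xi\|^2/m)$.

It follows that, in probability and uniformly along the trajectory, $\|\theta-\xi\|=o(m^{-1/2})$ and $\|M-\mathrm{Id}\|_F=O(1)$. With $S:=M^{-1}-\mathrm{Id}$, we also have
$$\sum_ew_e(\kappa_e-2)^2\le2\sum_ew_e\|Sb_e\|^2=2\operatorname{tr}(SMS)=O(\|M-\mathrm{Id}\|_F^2).$$
Hence (9) is $-\tau m\|\xi\|^2+o(1)$ in probability. Integrate over $\tau$, and apply bounded convergence to (8). ∎

For $y\ge0$ on $k$ cities, define
$$I(y):=\sum_p\psi(t_p(y)),\qquad\psi(t):=-\log(1-t)-t/2,$$
with $\psi(t)=\infty$ for $t\ge1$. The function $I$ is convex, and it is strictly increasing in each coordinate where it is finite. Also $I(y)\ge|y|$.

**Proposition 2.4.** *Fix $k\ge2$ and $C$, and let*
$$f_n(y):=n^{k(k-1)}\exp\Big(-(n-k-1)I(y)+k|y|-\tfrac12|y|^2-\tfrac12\|t(y)\|^2\Big).$$
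*For $|H|=k$, uniformly over Borel subsets $B$ of the nonnegative orthant,*
$$\Pr(X[H]\in B)=(1+o(1))\int_Bf_n(y)\,dy+O(\mathrm e^{-Cn}).$$

*Proof:* By Lemma 2.2 and (7), for small $\lambda$ the event $M(w/\mu)\succeq\lambda$ fails with probability at most $\mathrm e^{-Cn}$. Restricting to this event replaces $V$ by $V^\lambda$ in (6).

Write each $u_p$ as a normalized vector of independent exponential variables. The law of large numbers gives $m\|\xi\|^2\to\sum_p(1-t_p)^2$ in probability, uniformly in $y$. By (5) and Lemma 2.3, the mean of $V^\lambda(\mathbf 1+\xi)/V(\mathbf 1)$ over $u$ is
$$\exp\big(-k+2|y|-\tfrac12\|t(y)\|^2+o(1)\big).$$
The product in (6) equals $\exp(-(m-1)(I(y)+|y|))$. Up to a term independent of $y$,
$$D\log\mu=(n-3)|y|-\tfrac12|y|^2+o(1).$$
So the restricted density of $y$ is proportional to $(1+o(1))f_n(y)$, uniformly. Finally, $I(y)\ge|y|$ and $I(y)=|y|+O(|y|^2)$ near zero, so $\int f_n\to1$. This fixes the constant. ∎

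Summing over ordered $k$-tuples of cities gives the following.

**Corollary 2.5.** *Fix $k$ and $C$. If $I\ge C$ on $B$, then the probability that $X[H]\in B$ for some $k$ cities $H$ is at most $n^{O(1)}\mathrm e^{-Cn}$.* ∎

## 3. Decomposition into Tours

Kühn and Osthus (2013) proved that, for fixed $\eta>0$, large regular digraphs of degree at least $(1/2+\eta)n$ decompose into tours. We need only fractional decompositions, but we must allow entries of constant size, so we argue directly. We borrow the idea of patching an optimal assignment from Karp (1979). The random colouring in Lemma 3.2 comes from work on linear arboricity (see Alon and Spencer (1992)).

For a cost vector $c$, let $\mathrm{opt}(c)$ be the least cost of a tour. A port is *uncovered* by an arc set if none of its arcs meets the port.

**Lemma 3.1.** *Let $c\ge0$, let $\Gamma$ be dense on $n$ cities, and put $g:=c(\Gamma)/n$. Let $F$ be a random arc set, always contained in some tour, that leaves each port uncovered with probability at most $\eta$. Then*
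$$\mathrm{opt}(c)\le\mathbf E\,c(F)+12\eta g.$$

*Proof:* Extend $F$ to a tour, and mark the added arcs. While a marked arc $ij$ remains, list the tour as $j=v_1,\dots,v_n=i$. For $1\le a<b\le n-1$, we get another tour on replacing
$$ij,\ v_av_{a+1},\ v_bv_{b+1}\qquad\text{by}\qquad iv_{a+1},\ v_bj,\ v_av_{b+1}.$$
All three new arcs lie in $\Gamma$ for at least $\binom{n-1}2-3\varepsilon n^2\ge n^2/4$ pairs $(a,b)$.

Let $c_p$ be the total cost of the arcs of $\Gamma$ meeting $p$. By averaging, for one of these pairs the new arcs cost at most $4(c_{i^+}+c_{j^-}+g)/n$. Make that exchange, leaving the new arcs unmarked. Each marked arc is treated at most once, and both of its ports are uncovered by $F$. So each of the three terms contributes at most $4\eta g$ in expectation. ∎

**Lemma 3.2.** *For every $\eta>0$, there is $\gamma>0$ with the following property. If $x\in A_n$ has entries at most $\gamma$, then some random path system $F$ has $\mathbf EF\le x$ and leaves each port uncovered with probability at most $\eta$.*

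*Proof:* Give the cities independent uniform colours $\chi(i)\in\{1,\dots,\ell\}$. Put $z_{ij}:=\ell x_{ij}$ if $\chi(j)=\chi(i)+1$, and $z_{ij}:=0$ otherwise. Then $\mathbf Ez=(1-1/\ell)x$. Let
$$z'_{ij}:=z_{ij}/\max\{1,t_{i^+}(z),t_{j^-}(z)\}.$$
The vector $z'$ has loads at most 1 and acyclic support. By integrality of the bipartite matching polytope, it is the mean of a random path system $F$.

Condition on the colours of $i$ and $j$. At either port of $ij$, the other arcs contribute a load with mean at most 1 and variance at most $\ell\gamma$. If $\ell\gamma\le1$, the expected excess of the full load over 1 is thus at most $2\sqrt{\ell\gamma}$. Hence
$$(1-1/\ell-4\sqrt{\ell\gamma})\,x\le\mathbf Ez'\le x.$$
Choose $\ell$ large and then $\gamma$ small. ∎

**Proposition 3.3.** *For every $\delta\in(0,1)$, there is $\gamma_0(\delta)>0$ such that the following holds for large $n$. If $x\in A_n$ has entries at most $\gamma_0$, and every port meets at least $(1-\varepsilon)n+2$ arcs with $x_e\ge\delta/n$, then $x\in P_n$.*

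*Proof:* We show that $\mathrm{opt}(c)\le c^Tx$ for every $c$. Subtracting optimal dual variables of the assignment problem, we may assume that $c\ge0$ and that $c$ vanishes on the arcs of a fixed-point-free permutation $\pi$. Let $\Gamma$ consist of the arcs $ij$ with $x_{ij}\ge\delta/n$ and $j\notin\{\pi(i),\pi^2(i)\}$. It is dense. Put $g:=c(\Gamma)/n$.

We first construct a tour that is cheap relative to $g$. Colour the cities red or blue, independently and uniformly. Let $F_0$ consist of the arcs of $\pi$ going from red to blue. These arcs are vertex-disjoint, so $|F_0|\le n/2$. Join the $n-|F_0|$ paths of $F_0$ into a tour, in a uniformly random cyclic order. Given $F_0$, each arc is a joining arc with probability at most $1/(n-|F_0|-1)$.

For $ij\in\Gamma$, the cities $i,\pi(i),\pi^{-1}(j),j$ are distinct. So $F_0$ leaves both $i^+$ and $j^-$ uncovered with probability $9/16$. Given the colours of these four cities, $\mathbf E|F_0|\le n/4+8$. Since $1/(1-z)\le1+2z$ on $[0,1/2]$, the arc $ij$ is a joining arc with probability at most
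$$\frac9{16}\cdot\frac{3/2+o(1)}n\le\frac7{8n}.$$
Delete the joining arcs outside $\Gamma$. Each port is then uncovered with probability at most $3\varepsilon$, and Lemma 3.1 gives
$$\mathrm{opt}(c)\le(7/8+36\varepsilon)g=0.911g.$$

Next, put weight $1/n$ on each arc of $\Gamma$, and correct the loads by Lemma 2.1. This gives $w\in A_n$, supported on $\Gamma$, with $|w_e-1/n|\le4\varepsilon/n$ there. So
$$c^Tw\ge0.996g\ge\mathrm{opt}(c)+0.08g.$$
We may write $x=\frac\delta2w+(1-\frac\delta2)x'$, where $x'\in A_n$ has entries at most $2\gamma_0$. For small $\gamma_0$, Lemmas 3.2 and 3.1, with $\eta=\delta/300$, give $c^Tx'\ge\mathrm{opt}(c)-0.04\delta g$. Together these inequalities give $c^Tx\ge\mathrm{opt}(c)$. ∎

Write $x(v,H)$ and $x(H,v)$ for the total values on the arcs from $v$ to $H$ and from $H$ to $v$.

**Proposition 3.4.** *For every $\delta\in(0,1)$, there is $\gamma>0$ such that the following holds for each fixed $k$ and large $n$. Let $x\in A_n$ be $\delta$-spread, and let $|H|\le k$. Suppose that*
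$$x_{uv}\le\gamma\quad\text{and}\quad x(v,H)+x(H,v)\le\gamma\qquad\forall\,u,v\notin H.$$
*Then $x\in P_n$ if and only if $x[H]\in\Pi_{|H|}$.*

*Proof:* Necessity is clear. Take $\gamma:=\min\{\delta^2/64,\ \delta\gamma_0(\delta/2)/2\}$, and write $x[H]=\mathbf EF$ for a random path system $F$ on $H$. For a port $p$ of $H$, let $\sigma_p$ be the probability that $p$ is uncovered. This is also the total value of $x$ on the arcs joining $p$ to $N\setminus H$, so $\sigma_p\ge\delta/2$.

For each $F$, define $x^F$ as follows. Within $H$, it equals $F$. On an arc $e$ joining a port $p$ of $H$ to $N\setminus H$, it equals $x_e/\sigma_p$ if $p$ is uncovered, and 0 otherwise. Within $N\setminus H$, it equals $x+\Delta r^F$, where
$$r^F_{v^+}:=x(v,H)-x^F(v,H),\qquad r^F_{v^-}:=x(H,v)-x^F(H,v).$$
Here $\Delta$ is defined for the dense digraph of arcs within $N\setminus H$ having $x_e\ge\delta/n$.

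Both halves of $r^F$ sum to $|F|-|x[H]|$, so $r^F\in L$. Also $\|r^F\|_\infty\le2\gamma/\delta$, so $\|\Delta r^F\|_\infty\le\delta/(4n)$. Thus $x^F\in A_n$. Since $\mathbf Er^F=0$ and $\Delta$ is linear, $\mathbf Ex^F=x$.

Contract each path of $F$ to one city. Then $x^F$ becomes a point of $A_{n'}$, with $n'=n-|F|$, whose entries are at most $2\gamma/\delta\le\gamma_0(\delta/2)$. Every port meets at least $n-1-k-\varepsilon n/2$ arcs of value at least $3\delta/(4n)\ge\delta/(2n')$. By Proposition 3.3, this point is a convex combination of tours. Expanding the paths gives $x^F\in P_n$, and hence $x\in P_n$. ∎

**Theorem 3.5.** *For every $C$, there is $k$ such that, outside an event of probability $O(\mathrm e^{-Cn})$, we have $X\in P_n$ if and only if $X[H]\in\Pi_k$ for every set $H$ of $k$ cities.*

*Proof:* Choose $\delta$ by Lemma 2.2, then $\gamma$ by Proposition 3.4, and then $k\ge2(C+1)/\gamma$. Start with $H=\emptyset$. While the displayed hypothesis of Proposition 3.4 fails, add the offending city or pair of cities to $H$. Throughout, $|X[H]|\ge\gamma|H|/2$.

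If the process stops with $|H|\le k$ and $X$ is $\delta$-spread, Proposition 3.4 applies. If the process continues past size $k$, then some set $H$ of size $k+1$ or $k+2$ has $I(X[H])\ge|X[H]|\ge C+1$. By Corollary 2.5, this has probability $O(\mathrm e^{-Cn})$. ∎

## 4. The Facets of $\Pi_k$

It remains to find how small $I$ can be outside $\Pi_k$, for arbitrary $k$. The polytope $\Pi_k$ is full-dimensional and down-monotone. So its facets, other than $y_e\ge0$, have the form $a^Ty\le1$ with $a\ge0$. Call the load inequalities $t_p(y)\le1$, the 2-cycle inequalities and the inequalities (4) *basic*.

**Lemma 4.1.** *If a facet $a^Ty\le1$ of $\Pi_k$ contains a path system with just one arc, then it is basic.*

*Proof:* Let the arc be $uv$, so that $a_{uv}=1$. Every other arc that forms a path system with $uv$ has coefficient zero. Hence $a$ is supported on $uv$, $vu$, and arcs $uw$, $wv$ with $w\notin\{u,v\}$. Put
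$$a_1:=\max_{w\ne u,v} a_{uw},\qquad a_2:=\max_{w\ne u,v}a_{wv},\qquad a_3:=a_{vu},$$
with empty maxima equal to zero. Any two arcs from different ones of these three classes form a path system. So any two of $a_1,a_2,a_3$ sum to at most 1. Let $\nu:=a_1+a_2+a_3-1$.

If $\nu\le0$, add the load inequalities at $u^+$ and $v^-$ and the 2-cycle inequality on $\{u,v\}$, with multipliers $a_1$, $a_2$ and $1-a_1-a_2$.

If $\nu>0$, then $\nu\le\min\{a_1,a_2,a_3\}$. For $w\ne w'$, the arcs $w'v,vu,uw$ form a path. So $a_1$ and $a_2$ are attained at the same city $w$, and every other $w'$ has $a_{uw'}\le a_1-\nu$ and $a_{w'v}\le a_2-\nu$. Add the same three inequalities with multipliers $a_1-\nu$, $a_2-\nu$ and $a_3-\nu$, together with $\nu$ times (4).

In either case, the sum has right-hand side 1 and coefficients at least those of $a$. Since $a$ defines a facet, it is a multiple of one of the summands. ∎

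**Proposition 4.2.** *If $y\ge0$ satisfies the basic inequalities and $y\notin\Pi_k$, then*
$$I(y)\ge9\log(9/5)-2=3.29007\ldots.$$

*Proof:* Among the points $0\le y'\le y$ having $a^Ty'\ge1$ for some nonbasic facet $a$, choose one of least mass. Since $I$ is increasing, we may replace $y$ by this point. By minimality, $y\in\Pi_k$, $a^Ty=1$, and $a_e>0$ whenever $y_e>0$.

Write $y=\mathbf EF$, where $F$ is a random path system on the facet. By Lemma 4.1, $F$ always has at least two arcs, so $|y|\ge2$. Moreover, $F$ cannot be extended by an arc in the support of $y$.

Let $e=uv$ be in that support. Then $F$ covers $u^+$, or covers $v^-$, or has a component that is a path from $v$ to $u$. The first two events have probabilities $t_{u^+}$ and $t_{v^-}$, and both occur when $e\in F$. Let $q_e$ be the probability of the third. Then
$$1\le t_{u^+}+t_{v^-}-y_e+q_e.$$
Multiplying by $y_e$ and summing gives
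$$|y|\le\|t\|^2+\sum_ey_e(q_e-y_e)\le\|t\|^2+\frac14\sum_eq_e^2.$$

For fixed $v$, the events defining $q_{uv}$ are disjoint, and each implies that $v^+$ is covered. So $\sum_eq_e^2\le\sum_vt_{v^+}^2$. Likewise $\sum_eq_e^2\le\sum_ut_{u^-}^2$. Thus $\sum_eq_e^2\le\|t\|^2/2$, and
$$\|t\|^2\ge\tfrac89|y|.$$

The function $\phi(t):=\psi(t)/t=\frac12+\frac t2+\frac{t^2}3+\cdots$ is convex and increasing, and $\sum_pt_p=2|y|$. By Jensen's inequality,
$$I(y)=\sum_pt_p\,\phi(t_p)\ge2|y|\,\phi\Big(\frac{\|t\|^2}{2|y|}\Big)\ge4\phi(4/9)=9\log(9/5)-2.\qquad∎$$

Theorem 3.5 with $C=4$, Proposition 4.2 and Corollary 2.5 together give the bound for $R_n$.

**Corollary 4.3.** $\Pr(X\in R_n\setminus P_n)=O(\mathrm e^{-3.29n})$. ∎

## 5. The Excess Volumes

Let $E_{uvw}$ be the event that $X$ violates (4) for the triple $u,v,w$, while $X_{uv}+X_{vu}\le1$. Let $y^*=y^*(u,v,w)$ have entries
$$y^*_{uv}=1-2s,\qquad y^*_{vu}=2s,\qquad y^*_{uw}=y^*_{wv}=s,$$
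and zero elsewhere. Put
$$g_1:=\frac2s-\frac4{1-2s}+1,\qquad g_2:=\frac2s-\frac2{1-2s},$$
$$g_3:=\frac1{1-2s}+\frac1{1-s}-1,\qquad h:=\frac1{s^2}+\frac1{(1-s)^2},$$
and
$$C_0:=\frac{2\pi\,\exp(-5/2-2s-8s^2)}{\big(s(1-s)(1-2s)\big)^8\,g_1g_2g_3^2\,\sqrt{h\big(h+4(1-2s)^{-2}\big)}}.\tag{11}$$

**Proposition 5.1.** *We have $\Pr(E_{uvw})\sim C_0\,n\,\mathrm e^{-\beta n}$. For each fixed $\eta>0$, the conditional probability of $\|X-y^*\|_\infty>\eta$, given $E_{uvw}$, is exponentially small.*

*Proof:* On the three cities, use the coordinates
$$1-y_{uv}-y_{vu},\quad 2y_{uv}+y_{vu}+y_{uw}+y_{wv}-2,\quad y_{wu},\quad y_{vw},\quad s_1:=y_{uw},\quad s_2:=y_{wv}.$$
This change preserves volume. Near $y^*$, the closure of the event is given by nonnegativity of the first four coordinates. Where these four vanish,
$$I=\psi(s_1)+\psi(1-s_1)+\psi(s_2)+\psi(1-s_2)+2\psi(s_1+s_2).$$
The cubic defining $s$ says that this function is stationary at $s_1=s_2=s$. Its value there is $\beta$, and its Hessian has eigenvalues $h$ and $h+4(1-2s)^{-2}$.

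The derivatives of $I$ at $y^*$ in the first four coordinates are $g_1,g_2,g_3,g_3$. These are positive, since $g_1\approx1.632$, $g_2\approx4.480$ and $g_3\approx2.240$. By convexity, $y^*$ is the unique minimizer of $I$ on the closure of the event. With $k=3$,
$$f_n(y^*)=n^6\mathrm e^{-\beta n}\big(s(1-s)(1-2s)\big)^{-8}\exp(-5/2-2s-8s^2).$$
Apply Proposition 2.4 with $C=4$, and then Laplace's method, rescaling the first four coordinates by $n$ and the last two by $\sqrt n$. This gives
$$\Pr(E_{uvw})\sim\frac{f_n(y^*)}{n^4g_1g_2g_3^2}\cdot\frac{2\pi}{n\sqrt{h(h+4(1-2s)^{-2})}}=C_0\,n\,\mathrm e^{-\beta n}.$$

For the second assertion, an arc on which $X$ differs from $y^*$ by more than $\eta$ lies, together with $u,v,w$, within five cities. On five cities $y^*$ is still the unique minimizer, because $I$ is strictly increasing. By compactness, such a deviation forces $I\ge\beta+c$ for some $c=c(\eta)>0$. Now apply Corollary 2.5. ∎

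**Theorem 5.2.** *As $n\to\infty$,*
$$\frac{\mathrm{vol}(Q_n\setminus P_n)}{\mathrm{vol}(P_n)}\sim C_0\,n^4\mathrm e^{-\beta n},\qquad\frac{\mathrm{vol}(A_n\setminus P_n)}{\mathrm{vol}(P_n)}\sim\frac{512\sqrt{2\pi}}{3\mathrm e^2}\,n^{5/2}\Big(\frac{\mathrm e}{16}\Big)^n.$$
*For each fixed $\eta>0$, all but an exponentially small fraction of the points $x\in Q_n\setminus P_n$ violate exactly one inequality (4), and satisfy $\|x-y^*\|_\infty\le\eta$ for its triple.*

*Proof:* If $X\notin P_n$ satisfies the 2-cycle inequalities, then some $E_{uvw}$ occurs or $X\in R_n\setminus P_n$. There are $n(n-1)(n-2)$ triples, and $\beta<3.29$. So Proposition 5.1 and Corollary 4.3 give
$$\Pr(X\notin P_n,\ X\text{ satisfies the 2-cycle inequalities})\le(1+o(1))\,C_0n^4\mathrm e^{-\beta n}.\tag{12}$$

For the matching lower bound, choose $\delta$ by Lemma 2.2 with $C=4$. Let $E'_{uvw}$ be the part of $E_{uvw}$ on which $X$ is $\delta$-spread and $\|X-y^*\|_\infty\le\eta$. It contains all but an exponentially small fraction of $E_{uvw}$. We claim that, for small $\eta$, these events are disjoint and lie in $Q_n\setminus P_n$.

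On $A_n$, inequality (3) says that the arcs leaving $H$ have total value at least 1. It is equivalent to the inequality for $N\setminus H$, so we may take $|H|\le n/2$. If $|H|\ge4/\delta$, the arcs leaving $H$ have value at least $|H|(1-\varepsilon)\delta/2\ge1$, because $X$ is $\delta$-spread. For $H=\{u,v\}$, the inequality holds by the definition of $E_{uvw}$. For every other $H$ with $|H|<4/\delta$, the point $y^*$ has slack greater than $1/2$, so $X$ satisfies (3) when $\eta$ is small.

At $y^*$, the left-hand side of every other inequality (4) is at most $\max\{1+4s,\,2-2s\}<2$. So for small $\eta$, exactly one inequality (4) is violated. This proves the claim. Hence
$$\Pr(X\in Q_n\setminus P_n)\sim C_0n^4\mathrm e^{-\beta n},$$
and the events $E'_{uvw}$ cover all but an exponentially small fraction of $Q_n\setminus P_n$.

Now consider the event $X_{uv}+X_{vu}>1$. Write
$$y_{uv}=\tfrac12+\tfrac\sigma2+z,\qquad y_{vu}=\tfrac12+\tfrac\sigma2-z.$$
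On $\sigma\ge0$, the function $I$ has its unique minimum $\log16-1$ at $\sigma=z=0$. There $\partial I/\partial\sigma=3$, $\partial^2I/\partial z^2=16$, and $f_n=4096\,\mathrm e^{-2}n^2(\mathrm e/16)^n$. So the event has probability asymptotic to
$$4096\,\mathrm e^{-2}n^2\Big(\frac{\mathrm e}{16}\Big)^n\cdot\frac1{3n}\sqrt{\frac\pi{8n}}.$$
As in Proposition 5.1, outside an exponentially small fraction of this event all other entries of $X$ are below $1/4$. Thus overlaps between the $\binom n2$ such events are negligible. Summing them and using (12) gives the stated asymptotic value for $\Pr(X\notin P_n)$. In particular $\mathrm{vol}(P_n)\sim\mathrm{vol}(A_n)$, which converts both probabilities into the stated ratios. ∎

**Corollary 5.3.**
$$\rho(A_n,P_n)=\Theta\big(n^{1/2}(\mathrm e/16)^n\big),\quad\rho(Q_n,P_n)=\Theta(n^2\mathrm e^{-\beta n}),\quad\rho(R_n,P_n)=O(\mathrm e^{-3.29n}).$$

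*Proof:* By (10), half of the volume of $A_n$ lies in a ball of bounded radius. On the other hand, $A_n$ contains a central section of the cube $[0,2/(n-1)]^{n(n-1)}$. Every central section of a unit cube has volume at least 1 (Vaaler (1979)), so $\mathrm{vol}(A_n)\ge(2/(n-1))^d$. Hence the ball with the volume of $P_n$ has radius $\Theta(1)$. A relative excess volume $z=o(1)$ increases this radius by $\Theta(z/d)$. Apply Theorem 5.2 and Corollary 4.3. ∎

## 6. Further Directions

Corollary 4.3 is only an upper bound. We do not know the true order of $\mathrm{vol}(R_n\setminus P_n)$, or which inequalities come next after the 2-cycle and lifted 3-cycle inequalities.

Our results concern only the asymmetric problem. For the symmetric problem, the natural counterpart of $I$ is $\sum_v\psi(d_v/2)$, where $d_v$ is the fractional degree of $v$. Consider the six-city comb, with value $1/3$ on the edges of a triangle and 1 on three pendant edges. There this function equals $3\log12-2=5.4547\ldots$. We conjecture that six-city combs cut off almost all of the excess volume of the symmetric subtour polytope, and that the relative excess is $(\mathrm e^2/1728)^{n+o(n)}$. We have not been able to prove the required analogue of Proposition 4.2.
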